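# Faster Quantum Semidefinite Programming via Constraint Screening and State Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems ask for a density matrix that satisfies a large number of linear constraints. For $m$ constraints in dimension $n$ and accuracy $\varepsilon$, the solver of van Apeldoorn and Gilyén makes $\tilde O(\sqrt m/\varepsilon^4+\sqrt n/\varepsilon^5)$ quantum queries. We reduce this to $\tilde O(\sqrt m/\varepsilon^2+\sqrt n/\varepsilon^4)$, and we show that the first term is optimal up to logarithmic factors. Our solver screens the constraints at a random and usually coarse precision, and optimizes only over a small working set. The screening tests run on stored copies of Gibbs states. We prove that an entire quantum search damages only polylogarithmically many of these copies, so the damaged ones can be located and replaced cheaply. The result extends to general semidefinite programs and to learning an unknown quantum state.

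## 1 Introduction

Positive semidefinite matrices of bounded trace are a basic hypothesis class. They describe quantum states, kernels and distance metrics. Fitting such a hypothesis to data leads to the problem

$$v^*=\min_{\rho}\max_{j\le m}\operatorname{Tr}(A_j\rho)=\max_{y}\lambda_{\min}\Big(\sum_j y_jA_j\Big).\tag{1}$$

Here the $A_j$ are Hermitian $n\times n$ matrices with $\|A_j\|\le1$, $\rho$ ranges over density matrices, and $y$ ranges over probability vectors. An *$\varepsilon$-solution* is a pair $(\rho,y)$ whose objective values differ by at most $\varepsilon$. Quantum algorithms find one at a cost proportional to $\sqrt m+\sqrt n$. However, their cost grows rapidly with $1/\varepsilon$, and the correct dependence on $\varepsilon$ has remained open.

Existing quantum solvers are of two kinds. *Interior point methods* (Kerenidis and Prakash, 2020) have costs that depend on condition numbers and are superlinear in the dimension. *Multiplicative weights methods* build on Arora and Kale (2016). They were introduced by Brandão and Svore (2017) and improved by van Apeldoorn et al. (2020) and Brandão et al. (2019). To our knowledge, the best general bound is

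$$\tilde O(\sqrt m/\varepsilon^4+\sqrt n/\varepsilon^5),$$

due to van Apeldoorn and Gilyén (2019a), who also prove a lower bound of $\tilde\Omega(\sqrt m/\varepsilon)$. Brandão et al. (2026) give a related classical algorithm.

When the $A_j$ are diagonal, (1) is a zero-sum game. Games can be solved with $\tilde O(\sqrt{m+n}/\varepsilon^{2.5})$ queries (Bouland et al., 2023; Gao et al., 2023), and Senge (2026) reports a lower bound of $\Omega(\sqrt{(m+n)/\varepsilon})$ for $m,n\ge1/\varepsilon$. The algorithms for games rely on classical samples, which can be read repeatedly. Copies of a quantum state are disturbed by use.

In this paper we improve both terms of the general bound.

**Theorem 1.** *A quantum algorithm finds an $\varepsilon$-solution of (1) with probability at least $2/3$ using*
$$\tilde O(\sqrt m/\varepsilon^2+\sqrt n/\varepsilon^4)$$
*queries and $\tilde O(\sqrt m/\varepsilon^3+\sqrt n/\varepsilon^4+1/\varepsilon^5)$ gates. If a swap with a register addressed in superposition counts as one gate, the gate bound equals the query bound.*

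We also prove that $\tilde\Omega(\sqrt m/\varepsilon^2)$ queries are necessary. Hence the query complexity is $\tilde\Theta(\sqrt m/\varepsilon^2)$ whenever $n\ge\varepsilon^{-2}$ and $m\ge n\varepsilon^{-4}$. We do not show that the term $\sqrt n/\varepsilon^4$ is optimal.

The proof has two parts. The first is a screening scheme. It uses the reweighting and sampling idea of Clarkson (1995), of which Objois and Vladu (2025) give quantum versions. It also runs a cheap test before an expensive one, as in variable-time search (Ambainis, 2010). We randomize the precision so that re-examining the whole history of a constraint costs only $\tilde O(1/\varepsilon)$ queries.

The second part is a search procedure that gives back the copies it uses. Searching with a fixed set of copies is the subject of the quantum OR lemma and of gentle search (Harrow et al., 2017; Aaronson, 2018; Brandão et al., 2019). The simulation of reflections by copies goes back to Lloyd et al. (2014) and Ji et al. (2018). Counting the copies that have left their initial state is standard in mean-field theory (Pickl, 2011), and Aaronson and Rothblum (2019) study measurement damage in learning. Our contribution is to bound this count after a complete Grover search and to exploit the bound by repairing the copies.

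Section 2 develops the solver. Section 3 extends it to general semidefinite programs and to state learning. Section 4 proves the lower bound, and Section 5 concludes.

## 2 A Quantum Solver via Constraint Screening

Section 2.1 fixes the model and collects standard tools. Section 2.2 presents the screening scheme and proves its correctness. Section 2.3 implements it efficiently.

### 2.1 Basics

We use the quantum operator model of van Apeldoorn and Gilyén (2019a). A *query* is a controlled use of $\sum_j|j\rangle\langle j|\otimes O_j$ or its inverse. The unitary $O_j$ is a block-encoding of $A_j$ with polylogarithmically many ancillas, that is, $(\langle0|\otimes I)O_j(|0\rangle\otimes I)=A_j$. Reading classical memory in superposition counts as a gate. We do not count the input-independent computation of rotation angles.

The vector $y$ is output explicitly. The matrix $\rho$ is output as a uniform mixture of Gibbs states, each specified by a list of indices.

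It suffices to solve the *feasibility problem*, in which we output either

- **(F)** a density matrix $\rho$ with $\max_j\operatorname{Tr}(A_j\rho)\le\varepsilon$, or
- **(I)** a probability vector $y$ with $\lambda_{\min}(\sum_jy_jA_j)>0$.

Indeed, apply this to $(A_j-vI)/2$ with accuracy $\varepsilon/4$. We obtain either a $\rho$ of value at most $v+\varepsilon/2$ or a $y$ of value greater than $v$. Bisection on $v\in[-1,1]$ then gives an $\varepsilon$-solution.

**Parameters.** Let $L=\Theta(\log(mn/\varepsilon))$ be a power of two, with a sufficiently large implied constant. Let $T$ be the least power of two with $T\ge13L/\varepsilon$, and put
$$K=LT^2,\qquad \tau=\frac1{2T},\qquad \kappa=\frac\tau4 .$$
By repeating constraints, we assume that $m\ge4K$ is a power of two. We may also assume that $\ln(2m+1)$, $\ln n$ and $\ln T$ are at most $L/8$. The notation $\tilde O$ hides powers of $L$.

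A quantity is *negligible* if it is at most $\operatorname{poly}(mn/\varepsilon)e^{-\Omega(L)}$. The algorithm has polynomially many steps, so all negligible errors together remain negligible. We therefore treat operations that are implemented to negligible error as exact.

The next two lemmas are standard and are proved in the appendix. The argument for Lemma 2(iii) appears in Lee et al. (2015) and Aaronson et al. (2018).

**Lemma 2.** *Let $M_1,M_2,\dots$ be Hermitian with norm at most $1$, and let $0<a\le1$. Define the density matrices $\sigma_k\propto\exp(-a\sum_{i\le k}M_i)$ and their purifications $\psi_k=(\sigma_k^{1/2}\otimes I)\sum_l|l\rangle|l\rangle$.*

*(i) We have $\sum_{i\le k}\operatorname{Tr}(M_i\sigma_{i-1})\le\lambda_{\min}(\sum_{i\le k}M_i)+ak+(\ln n)/a$.*

*(ii) We have $\|\psi_k-\psi_{k-1}\|\le a/2$.*

*(iii) For $0<\eta\le1$ there is a set $\mathcal N_\eta\subset\mathbb R^m$ of size at most $e^{L^2/\eta^2}$ such that, for every density matrix $\rho$, the vector $(\operatorname{Tr}(A_j\rho))_j$ is within $\eta/4$ of $\mathcal N_\eta$ in the maximum norm.*

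**Lemma 3.** *Let $\xi_s\in[0,1]$ be an adapted sequence with conditional means $\mu_s$, and let $x>0$. With probability at least $1-2e^{-x}$, for all $t$,*
$$\sum_{s\le t}\mu_s\le2\sum_{s\le t}\xi_s+2x\qquad\text{and}\qquad\sum_{s\le t}\xi_s\le2\sum_{s\le t}\mu_s+x .$$

The solver maintains a list $j_1,j_2,\dots$ of at most $(\ln n)/\kappa^2+1$ constraints. From now on, $\sigma_k$ and $\psi_k$ are the states of Lemma 2 with $M_i=A_{j_i}$ and $a=\kappa$. Adjoin a basis vector $\bot$ to the space of the $\psi_k$, and put
$$\phi_k=(\bot-\psi_k)/\sqrt2,\qquad V_{\phi}=I-2|\phi\rangle\langle\phi| .$$
The *reflection* $V_{\phi_k}$ maps $\bot$ to $\psi_k$.

**Quantum tools.** Each of the following has negligible error.

- **(Q1)** The value $\operatorname{Tr}(A_j\sigma_k)$ can be estimated to within $\eta$ with $\tilde O(1/\eta)$ queries and controlled calls to $V_{\phi_k}$. This is amplitude estimation applied to the Hadamard test (Brassard et al., 2002).
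- **(Q2)** If an $N$-bit string has $\tilde O(1)$ ones, Grover search finds all of them with $\tilde O(\sqrt N)$ coherent reads.
- **(Q3)** Given a block-encoding of a Hermitian $Y$, controlled $e^{\pm i\pi Y}$ can be implemented with $\tilde O(1)$ uses of it (Gilyén et al., 2019).
- **(Q4)** The map $|k\rangle|0\rangle\mapsto|k\rangle|\phi_k\rangle$ can be implemented with $\tilde O(\sqrt n\,T)$ queries and gates, after a one-time cost of the same order for each $k$. This is standard Gibbs state preparation, recalled in the appendix.

A *preparation* is a controlled use of (Q4) or its inverse. A reflection can be implemented with two preparations. We count preparations separately from other queries until the end of the proof.

### 2.2 The Basic Screening Scheme

The scheme keeps a working set $W$ of constraints. Initially $W=W_0$ consists of $4LK$ independent uniform draws from $[m]$. Each constraint has a score $S_t(j)$, with $S_0(j)=0$, and a weight
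$$p_t(j)=\min\{1,(K/m)e^{S_t(j)}\}.$$
Scores are defined mathematically and are never stored. We write $p_t(Z)=\sum_{j\in Z}p_t(j)$. Each round $t=1,\dots,T$ has three steps.

**Step 1 (Correction).** Let $\sigma$ be the current Gibbs state. Either find $j\in W$ with $\operatorname{Tr}(A_j\sigma)\ge\tau/2$, append it to the list and repeat, or establish that $\operatorname{Tr}(A_j\sigma)\le\tau$ for all $j\in W$. If the length of the list exceeds $(\ln n)/\kappa^2$, stop and output its empirical distribution $y$. Otherwise put $\rho_t=\sigma$ and $g_t(j)=\operatorname{Tr}(A_j\rho_t)$.

**Step 2 (Random precision).** Draw $\eta_t$ uniformly from $\{1/T,2/T,\dots,1\}$. Define
$$F_t=\{j:g_t(j)>\eta_t\},\qquad f_t(j)=\min\{1,(g_t(j)/\eta_t-2)_+\},\qquad S_t=S_{t-1}+f_t .$$

**Step 3 (Screening).** Draw $\lceil256L^2/\eta_t^2\rceil$ independent *tables*. A table has $m/(4K)$ *groups* of $(\eta_tT)^2$ *slots* each, and thus $m\eta_t^2/(4L)$ slots in all. Each slot holds a uniform pair $(j,U)\in[m]\times\{1/m,\dots,1\}$. The slots of a table are $L$-wise independent. They are the values of a random polynomial of degree less than $L$ over the field with $m^2$ elements. A slot is a *target* if
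$$f_t(j)>0\quad\text{and}\quad U\le p_{t-1}(j).$$
Form $W_t$ by adding to $W_{t-1}$ the index $j$ of every target, and possibly other indices.

If all $T$ rounds are completed, output $\bar\rho=\frac1T\sum_t\rho_t$.

**Theorem 4.** *Outside an event of negligible probability, the following hold in every round $t$ such that all steps before its Step 2 were carried out correctly.*

*(a) $p_{t-1}(F_t)\le L/\eta_t^2$ and $|F_t|\le m/(\eta_tT)^2$.*

*(b) For every $j$, $\sum_{s\le t}g_s(j)_+\le13L$ and $\#\{s\le t:j\in F_s\}\le27L$.*

*(c) $\sum_{s\le t}1/\eta_s\le3LT$ and $\sum_{s\le t}1/\eta_s^2\le2LT^2$.*

*Consequently, the scheme solves the feasibility problem.*

*Proof.* Fix $Z\subseteq[m]$. Consider the sequence of indicators that an initial draw lies in $Z$, followed by the indicators that a table has a target with index in $Z$. We apply Lemma 3 to this sequence for two families of sets:

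- the singletons, with $x=L$;
- the sets $\{j:z_j>3\eta/4\}$ for $\eta\in\{1/T,\dots,1\}$ and $z\in\mathcal N_\eta$, with $x=2L^2/\eta^2$.

By a union bound, all the resulting inequalities hold outside a negligible event.

We prove (a) by induction. Suppose that it holds in every round $s<t$, and let $Z_s=\{j\in Z:f_s(j)>0\}\subseteq F_s$. In one table of round $s$, the expected number of targets with index in $Z$ is
$$u=\frac{\eta_s^2}{4L}\sum_{j\in Z_s}\frac{\lfloor mp_{s-1}(j)\rfloor}{m}.$$
By (a), $u\le1$. By pairwise independence, such a target exists with probability at least $u-u^2/2\ge u/2$. Since $mp_{s-1}(j)\ge1$, this is at least $\eta_s^2p_{s-1}(Z_s)/(16L)$. The conditional means in round $s$ therefore sum to at least
$$16L\,p_{s-1}(Z_s)\ge4L\,p_s(Z_s),$$
where we used $p_s\le ep_{s-1}$.

The initial draws contribute $4Lp_0(Z)$. The weight of $j$ changes only in rounds with $f_s(j)>0$. Thus the conditional means before round $t$ sum to at least $4Lp_{t-1}(Z)$. If $Z$ is disjoint from $W_{t-1}$, all the indicators vanish. Hence, for each of our sets,
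$$Z\cap W_{t-1}=\emptyset\quad\Longrightarrow\quad p_{t-1}(Z)\le x/(2L).\tag2$$

Choose $z\in\mathcal N_{\eta_t}$ within $\eta_t/4$ of $g_t$, and let $Z=\{j:z_j>3\eta_t/4\}$. This set contains $F_t$. It is disjoint from $W_{t-1}$, because $g_t\le\tau\le\eta_t/2$ on $W_{t-1}$. So (2) gives $p_{t-1}(F_t)\le L/\eta_t^2$. The bound on $|F_t|$ follows from $p_{t-1}(j)\ge K/m$.

For (b), note that $f_s(j)>0$ implies $j\notin W_{s-1}$. Then (2) gives $p_{s-1}(j)\le1/2$, so $S_{s-1}(j)\le\ln m$. It follows that $S_t(j)\le\ln m+1\le L$. Since $\eta_s$ is drawn after $g_s$ is fixed, we have, conditionally on the past,
$$\mathbb E f_s(j)\ge g_s(j)_+/3-1/T,\qquad\Pr(j\in F_s)\le g_s(j)_+ .$$
Lemma 3 with $x=L$ first gives $\sum_sg_s(j)_+\le3(4L+1)\le13L$, and then gives the bound $27L$ on the count.

For (c), apply Lemma 3 with $x=L$ to $1/(T\eta_s)$ and to its square. Their means sum to at most $1+\ln T$ and $2$, respectively.

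Finally, (b) gives $\operatorname{Tr}(A_j\bar\rho)\le13L/T\le\varepsilon$, which is (F). If instead the scheme stops with $k>(\ln n)/\kappa^2$, then Lemma 2(i) and $\tau/2=2\kappa$ give $\lambda_{\min}(\sum_{i\le k}A_{j_i})\ge\kappa k-(\ln n)/\kappa>0$, which is (I). ∎

### 2.3 Enhanced Screening with Reusable States

Steps 1 and 3 are search problems whose tests call reflections. Implementing each reflection by preparations would multiply $\sqrt m$ by $\sqrt n$. We avoid this by running the tests on stored copies (Section 2.3.1) and repairing the copies after each search (Section 2.3.2). Section 2.3.3 assembles the solver.

#### 2.3.1 Replacing Reflections via Stored Copies

A *pool* for $\phi$ consists of $B$ registers, each initially in the state $\phi$. A register is *excited* if it lies in the subspace orthogonal to $\phi$. The projectors that test this for different registers commute. For a work register on which $V_\phi$ is to act, let
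$$Y=\frac1B\sum_{b=1}^B\mathrm{SWAP}_b ,$$
where $\mathrm{SWAP}_b$ exchanges the work register with register $b$ of the pool. We replace $V_\phi=e^{\pm i\pi|\phi\rangle\langle\phi|}$ by the *gadget* $e^{\pm i\pi Y}$. By (Q3), a gadget uses $\tilde O(1)$ addressed swaps, no queries and no preparations.

**Lemma 5.** *Start from a unit vector with no excited register. Apply a sequence of controlled gadgets and of contractions that act outside the pools. Suppose that pool $s$ is used by $u_s$ gadgets, and put $\mu=\pi^2\sum_su_s^2/B$.*

*(i) The component of the result with at least $E$ excited registers has squared norm at most $\mu^E/E!$.*

*(ii) If all the operations are unitary, the result is within $\mu/2+\sqrt\mu$ of the vector obtained with true reflections.*

*Proof.* The operator $Y$ changes the number of excited registers in its pool by at most one. We claim that its block from $k-1$ to $k$ excitations has norm at most $\sqrt{k/B}$.

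Decompose an input as $\sum_Jx_J$ according to the set $J$ of excited registers. The output component at a set $J'$ of size $k$ has norm at most $B^{-1}\sum_{b\in J'}\|x_{J'\setminus b}\|$. Its squared norm is thus at most $kB^{-2}\sum_{b\in J'}\|x_{J'\setminus b}\|^2$. Summing over $J'$ counts each $J$ at most $B$ times, which proves the claim.

View each gadget as evolution for time $\pi$ under $\pm Y$, tensored with the control projector. Let $t_s$ be the time spent so far on pool $s$. For a vector $\mathbf k$ of nonnegative integers, let $a_{\mathbf k}$ be the norm of the component that has at least $k_s$ excitations in pool $s$ for every $s$.

Contractions outside the pools do not increase $a_{\mathbf k}$. During evolution on pool $s$, Duhamel's formula and the claim show that $a_{\mathbf k}$ grows at rate at most $\sqrt{k_s/B}\,a_{\mathbf k-\mathbf e_s}$. It does not grow if $k_s=0$. Induction on $\sum_sk_s$ gives
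$$a_{\mathbf k}\le\prod_s\frac{(t_s/\sqrt B)^{k_s}}{\sqrt{k_s!}} .$$
Summing $a_{\mathbf k}^2$ over $\sum_sk_s=E$ proves (i), by the multinomial theorem.

For (ii), the compression of $Y$ to the unexcited subspace is $|\phi\rangle\langle\phi|$ acting on the work register. So the unexcited component follows the ideal evolution, up to a forcing term of norm at most $a_{\mathbf e_s}/\sqrt B\le t_s/B$. These terms integrate to at most $\mu/2$. By (i), the remaining component has norm at most $\sqrt\mu$. ∎

#### 2.3.2 Reusing the Copies via Repair

**Lemma 6.** *Suppose that the pools contain $N$ registers in total and that, except with negligible probability, $\tilde O(1)$ of them are excited. Then $\tilde O(\sqrt N)$ preparations restore all the pools, up to negligible error.*

*Proof.* We can coherently test whether register $b$ is excited with $O(1)$ addressed swaps and preparations. These tests preserve each joint eigenspace of the excitation projectors. On each eigenspace they act as reads of a fixed bit string. By (Q2) we find all the excited registers, and we replace them by fresh copies. ∎

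A *test family* on $[M]$ is a circuit that is controlled on an index $G\in[M]$, acts on a workspace initialized to zero, and accepts or rejects. Its measurements are deferred. It makes $c$ queries and calls $q$ controlled reflections. The sequence of reflections does not depend on $G$.

An index is *good* if it is accepted with probability at least $0.9$, and *bad* if it is accepted with probability at most $0.1$. Indices that are neither good nor bad cause the difficulty, because testing them can disturb the pools substantially.

**Theorem 7.** *Let $M,q\le\operatorname{poly}(mn/\varepsilon)$, and suppose that at most $L$ indices are not bad. Given pools with $\tilde O(q^2)$ registers in total, we can output $\tilde O(1)$ indices that include every good index, and return the pools to their initial state. This takes $\tilde O(\sqrt M\,c)$ queries, $\tilde O(\sqrt M\,q)$ gadgets and $\tilde O(q)$ preparations. The error is negligible.*

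*Proof.* If $M\le16L$, output all the indices. So assume $M>16L$.

*Construction.* A *batch* consists of a workspace and, for each of the $q$ reflections, a separate pool of size $B=10^5q$. Running the test on a fresh batch with gadgets has $\mu\le10^{-4}$. By Lemma 5(ii), good indices are then accepted with probability at least $0.85$, and bad indices with probability at most $0.15$.

Take $d=25L^2+1$ rows of $20L$ batches each, and let $\chi$ be their joint initial state. A vector $\omega\in[20L]^d$ selects one batch in each row. Let $\Pi_{G,\omega}$ be the following projector: run test $G$ on the selected batches, project onto a majority of acceptances, and undo the runs.

Let $|u\rangle$ be the uniform superposition over the pairs $(G,\omega)$, and put
$$\Pi=\sum_{G,\omega}|G,\omega\rangle\langle G,\omega|\otimes\Pi_{G,\omega},\qquad\Lambda=\mathbb E_{G,\omega}\Pi_{G,\omega},\qquad h=\big\lfloor\sqrt{M/(16L)}\big\rfloor .$$
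Starting from $|u\rangle\chi$, apply $(2|u\rangle\langle u|\otimes I-I)(I-2\Pi)$ exactly $h$ times. Then measure $G$.

On an eigenvector of $\Lambda$ with eigenvalue $\lambda=\sin^2\theta$, this is the usual Grover rotation. So the state before the measurement is
$$\Pi\,|u\rangle P(\Lambda)\chi+(I-\Pi)\,|u\rangle Q(\Lambda)\chi,\tag3$$
where
$$P(\lambda)=\frac{\sin((2h+1)\theta)}{\sin\theta},\qquad Q(\lambda)=\frac{\cos((2h+1)\theta)}{\cos\theta}.$$
Both are polynomials of degree $h$, bounded in absolute value by $2h+1$ on $[0,1]$, and $P(0)=2h+1$. Iterating Markov's inequality for the derivative of a polynomial gives
$$|P^{(i)}|,\ |Q^{(i)}|\le(2h+1)(2h^2)^i\quad\text{on }[0,1].\tag4$$

*Moments of $\Lambda$.* Let $x$ be obtained from $\chi$ by applying at most $L$ of the projectors $\Pi_{G,\omega}$. In each row, all but at most $L$ batches are still in their initial state.

Let $G$ be bad and let $\omega$ be random. Count a row as accepting if its selected batch has already been touched, or if that batch is fresh and accepts. These events are independent across rows, and each has probability at most $0.05+0.15$. By Hoeffding's inequality,
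$$\mathbb E_\omega\|\Pi_{G,\omega}x\|^2\le\nu^2,\qquad\nu=e^{-0.09d}.$$

Write $\Lambda=\Lambda_0+\Lambda_1$, where $\Lambda_0$ collects the bad indices. Then $\|\Lambda_1\|\le L/M$. For $l\le L$, the vector $\Lambda_1^l\chi$ is a nonnegative combination of vectors $x$ as above, with total weight at most one. Hence $\|\Lambda_0\Lambda_1^l\chi\|\le\nu$. From the identity $\Lambda^i=\Lambda_1^i+\sum_{l<i}\Lambda^{i-1-l}\Lambda_0\Lambda_1^l$ we obtain
$$\|\Lambda^i\chi\|\le(L/M)^i+i\nu\le2(L/M)^i\qquad(1\le i\le L),\tag5$$
because $L\nu\le e^{-L^2}\le M^{-L}$.

*Success probability.* Since $2h^2L/M\le1/8$, (4) and (5) give
$$\|P(\Lambda)\chi-(2h+1)\chi\|\le(2h+1)/4 .$$
Let $G$ be good, and let $\Pi_G$ be the part of $\Pi$ with index $G$. We have $\|\Pi_G|u\rangle x\|\le\|x\|/\sqrt M$ for every $x$, and $\|\Pi_G|u\rangle\chi\|\ge3/(4\sqrt M)$. By (3), the outcome is $G$ with probability at least $(2h+1)^2/(4M)\ge1/(64L)$.

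*Damage.* Replace $P$ and $Q$ in (3) by their Taylor polynomials of degree $L-1$ at zero. By (4) and (5), the state changes by at most
$$2(2h+1)(2h^2)^L\|\Lambda^L\chi\|\le4(2h+1)8^{-L},$$
which is negligible.

The new vector is a uniform superposition over $(G,\omega)$ of vectors $x_{G,\omega}$. Each $x_{G,\omega}$ is a linear combination of products of at most $L$ projectors applied to $\chi$. The absolute values of its coefficients sum to at most $3LM^L$.

In any such product, each pool is used by at most $2L$ gadgets. So Lemma 5(i) applies with $\mu\le20Ld\,(2L)^2\cdot10^{-4}=\tilde O(1)$. The component with at least $E$ excitations therefore has norm at most $3LM^L\sqrt{\mu^E/E!}$. This is negligible for some $E=\tilde O(1)$.

Measuring the index and resetting the workspaces do not change the reduced state of the pools. Lemma 6 now restores the pools with $\tilde O(q)$ preparations. We repeat the whole procedure $64L^2$ times. Each good index is then missed with probability at most $e^{-L}$. ∎

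**Remark 1.** We may instead regard the reflections as ordinary operations and apply the theorem with no pools. We call this a *plain search*. It runs the test $\tilde O(\sqrt M)$ times. Its cost and output length do not depend on whether the hypothesis of the theorem holds.

#### 2.3.3 The Complete Solver

All statements in this section hold up to negligible error. We use the following fact twice. If $L$-wise independent events have probabilities that sum to at most one, then $L$ or more of them occur with probability at most $1/L!$.

**Lemma 8.** *Suppose that (a)–(c) of Theorem 4 hold in round $t$. After $\tilde O(T^2)$ initial preparations, each table of Step 3 can be processed with $\tilde O(\sqrt m)$ queries and gadgets and $\tilde O(T)$ preparations. Each table adds $\tilde O(1)$ indices to $W$.*

*Proof.* Call a slot a *near-target* if $j\in F_t$ and $U\le4p_{t-1}(j)$. By (a), the expected number of near-targets in a table is at most one. So is the expected number of slots with $j\in F_t$ in any one group. We may therefore assume that all these counts are at most $L$.

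We use two subroutines on a slot $(j,U)$.

The *filter* estimates $g_t(j)$ to within $\eta_t/2$ and accepts if the estimate exceeds $3\eta_t/2$. It accepts when $f_t(j)>0$ and rejects when $j\notin F_t$. It uses $\tilde O(1/\eta_t)$ queries and reflections.

The *weight check* estimates $g_s(j)$ to within $\eta_s/(54L)$ for each $s<t$, and substitutes the estimate into the formula for $f_s(j)$. The result is exact if $j\notin F_s$, and otherwise has error at most $1/(54L)$. By (b), we obtain $S_{t-1}(j)$ to within $1/2$. This gives a number $\hat p$ within a factor of two of $p_{t-1}(j)$. The check accepts if $U\le2\hat p$. By (c), it uses $\tilde O(T)$ queries and reflections.

To test a group, first run a plain search over its slots with the filter. This returns $\tilde O(1)$ candidates, which include every slot with $f_t(j)>0$. It uses
$$\tilde O\big(\sqrt{(\eta_tT)^2}\cdot1/\eta_t\big)=\tilde O(T)$$
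queries and reflections. Accept the group if some candidate passes both a fresh run of the filter and the weight check.

This is a test family with $c,q=\tilde O(T)$. A group that contains a target is good, and a group without a near-target is bad. So Theorem 7 applies with $M=m/(4K)$, and $\sqrt M\,T\le\sqrt m$.

For each group returned, repeat the plain search using preparations, and add the indices of all its candidates to $W$. The sequence of reflections is the same for all tables of the round, so the pools are built only once. ∎

**Lemma 9.** *If $|W|=\tilde O(T^2)$ throughout, then all executions of Step 1 together use $\tilde O(T^4)$ queries and gadgets and $\tilde O(T^3)$ preparations.*

*Proof.* Call $\operatorname{Tr}(A_j\sigma)$ the *value* of $j$. Pad $W$ by repetitions to size $2^w$, where $w<L$. Put $\Delta=\tau/(4L)$ and $\theta_i=3\tau/4+i\Delta$.

We run stages $i=0,\dots,w$. In stage $i$, draw $L$ sequences, each of $2^i$ independent uniform elements of $W$. Search each sequence by Theorem 7. The test estimates the value to within $\Delta/2$ and accepts if the estimate exceeds $\theta_i+\Delta/2$. Thus values above $\theta_{i+1}$ are good, and values at most $\theta_i$ are bad.

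Using preparations, estimate the value of each returned index to within $\tau/8$. If an estimate is at least $5\tau/8$, stop and report that index. A reported index has value at least $\tau/2$. Any returned index of value above $3\tau/4$ causes a stop.

We claim that, when stage $i$ starts, at most a $2^{-i}$ fraction of $W$ has value above $\theta_i$. This is trivial for $i=0$. If it holds for $i$, then each sequence has at most $L$ entries that are not bad, so Theorem 7 applies. Suppose that more than a $2^{-i-1}$ fraction has value above $\theta_{i+1}$. Then some sequence contains such an entry, except with probability $e^{-L/2}$, and the procedure stops. This proves the claim for $i+1$.

If no stage stops, at most a $2^{-w-1}$ fraction of $W$ has value above $\theta_{w+1}\le\tau$. Hence no element does.

One such procedure uses $\tilde O(\sqrt{|W|}\,T)=\tilde O(T^2)$ queries and gadgets and $\tilde O(T)$ preparations. It is run at most $(\ln n)/\kappa^2+1+T=\tilde O(T^2)$ times.

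It remains to maintain the pools, which hold $\tilde O(T^2)$ copies of the current $\phi_k$. When an index is appended, Lemma 2(ii) gives $\|\phi_{k+1}-\phi_k\|\le\kappa$. Relative to $\phi_{k+1}$, each register is then excited independently with probability at most $\kappa^2$. By a Chernoff bound there are $\tilde O(1)$ excitations. Lemma 6 therefore converts the pools into copies of $\phi_{k+1}$ with $\tilde O(T)$ preparations. ∎

*Proof of Theorem 1.* We argue by induction over the rounds. If all earlier steps were correct, Theorem 4 supplies the hypotheses of Lemma 8. By Theorem 4(c), there are $\tilde O(T^2)$ tables in total. Hence $|W|=\tilde O(T^2)$, which is the hypothesis of Lemma 9. So every step is correct, and the scheme solves the feasibility problem.

The total cost is $\tilde O(\sqrt m\,T^2+T^4)$ queries and gadgets, plus $\tilde O(T^3)$ preparations. By (Q4), this amounts to $\tilde O(\sqrt m\,T^2+\sqrt n\,T^4)$ queries. Padding $m$ contributes only $\tilde O(T^3)$. The same bound holds for gates if addressed swaps have unit cost.

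Otherwise, an addressed swap among $N$ registers takes $\tilde O(N)$ gates. A gadget addresses $\tilde O(T)$ registers. The repairs make $\tilde O(T^3)$ swaps, each among $\tilde O(T^2)$ registers. This gives $\tilde O(\sqrt m\,T^3+\sqrt n\,T^4+T^5)$ gates. Finally, $T=\tilde O(1/\varepsilon)$. ∎

## 3 Extensions to General Programs and State Learning

### 3.1 General Semidefinite Programs

Consider
$$\mathrm{OPT}=\max\{\operatorname{Tr}(CX):X\succeq0,\ \operatorname{Tr}(A_jX)\le b_j\text{ for all }j\}.$$
We make the usual assumptions. The matrices have norm at most one, and $A_1=I$ with $b_1=R\ge1$. Strong duality holds, and some optimal dual solution has $\ell_1$ norm at most $r$, where $r\ge1$. We can query the $b_j$ and block-encodings of $A_j/\alpha$ and $C/\alpha$. For $s$-sparse matrices one may take $\alpha=s$. Put $\gamma=Rr/\varepsilon$.

**Corollary 10.** *$\mathrm{OPT}$ can be estimated to within $\varepsilon$ with $\tilde O(\alpha(\sqrt m\,\gamma^2+\sqrt n\,\gamma^4))$ queries.*

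The bound of van Apeldoorn and Gilyén (2019a) is $\tilde O(\alpha(\sqrt m\,\gamma^4+\sqrt n\,\gamma^5))$.

*Proof.* Uniform singular value amplification (Gilyén et al., 2019) gives block-encodings of $A_j/2$ and $C/2$, to negligible error, with $\tilde O(\alpha)$ queries. We may assume $|b_j|\le R$.

Write $X$ as $R$ times the upper-left block of a density matrix of dimension $n+1$. For a guess $v\in[-R,R]$, solve the feasibility problem with accuracy $\varepsilon'$ for the matrices
$$\tfrac14\big(A_j\oplus0-(b_j/R)I\big)\quad\text{and}\quad\tfrac14\big((v/R)I-C\oplus0\big).$$
Outcome (I) implies $v>\mathrm{OPT}$. Outcome (F) gives an $X$ with $\operatorname{Tr}(A_jX)\le b_j+4R\varepsilon'$ and $\operatorname{Tr}(CX)\ge v-4R\varepsilon'$. Pairing $X$ with the optimal dual solution yields $v\le\mathrm{OPT}+8Rr\varepsilon'$. Take $\varepsilon'=1/(16\gamma)$ and bisect on $v$. ∎

### 3.2 Learning an Unknown State

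Brandão et al. (2019) apply their solver to find a hypothesis that matches an unknown state on $m$ measurements, given copies of the state. We consider the stronger form of access in which a circuit for the state is available.

**Corollary 11.** *Suppose that we have controlled access to a circuit that prepares a purification of an unknown state $\rho_\star$, and to its inverse. Then we can find $\rho$ with $|\operatorname{Tr}(A_j(\rho-\rho_\star))|\le\varepsilon$ for all $j$, using $\tilde O(\sqrt m/\varepsilon^2+\sqrt n/\varepsilon^4)$ queries and $\tilde O(1/\varepsilon^3)$ calls to the circuit.*

*Proof.* Solve the feasibility problem with accuracy $\varepsilon/2$ for the $2m$ matrices $\pm(A_j-\operatorname{Tr}(A_j\rho_\star)I)/2$. Each has expectation zero in $\rho_\star$, so outcome (I) is impossible.

The solver uses its matrices only in (Q1) and (Q4). The unknown multiples of $I$ do not affect Gibbs states, so they play no role in (Q4). For (Q1), replace $\psi_k$ by its tensor product with the purification of $\rho_\star$, and use the observables $\pm(A_j\otimes I-I\otimes A_j)/2$. The distances $\|\psi_k-\psi_{k-1}\|$ are unchanged. Each of the $\tilde O(T^3)$ preparations now calls the circuit once. ∎

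## 4 A Lower Bound

We show that the first term in Theorem 1 is necessary even for diagonal matrices. The idea of hiding slightly biased strings among unbiased ones comes from the Lasso lower bound of Chen and de Wolf (2023).

We use the adversary bound of Ambainis (2002) in the following form. Suppose that a relation between the $0$-inputs and the $1$-inputs of a function gives every input $D$ neighbors. Let $l_{x,i}$ count the neighbors of $x$ that differ from it at position $i$. If $l_{x,i}l_{x',i}\le l$ whenever neighbors $x,x'$ differ at $i$, then computing the function with success probability $0.6$ takes $\Omega(D/\sqrt l)$ queries.

**Theorem 12.** *For sufficiently small $\varepsilon$ and $m,n\ge\varepsilon^{-2}$, finding an $\varepsilon$-solution with probability $2/3$ requires $\Omega\big(\sqrt m/(\varepsilon^2\sqrt{\log(1/\varepsilon)})\big)$ queries.*

*Proof.* Fix a small constant $c>0$, and choose parameters as follows.

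- Let $w$ be the largest power of two with $2\varepsilon\sqrt w\le c$.
- Put $\zeta=\sqrt{2\ln(20w)/w}$.
- Let $N$ be the largest even integer with $N(\zeta+\varepsilon)\le2c$.
- Let $b$ be the largest even integer with $wb\le m$.

Then $4\le N\le w$, $N=\Theta(1/(\varepsilon\sqrt{\log(1/\varepsilon)}))$ and $b\ge c^{-2}$.

*A search problem.* An input consists of $w$ blocks, each of $b$ strings in $\{\pm1\}^N$. In each block, one *planted* string has sum $2$ and the others have sum $0$. Consider the parity of the number of blocks whose planted string lies in the first half of the block.

Relate two inputs if flipping two entries moves one planted string to the other half of its block. With $l=(N/2+1)(b/2)(N/2)$, every input has $D=wl$ neighbors. At a differing position, the two counts are $(b/2)(N/2)$ and $N/2+1$, and their product is $l$. Hence finding all the planted strings takes $\Omega(wN\sqrt b)$ queries, with an absolute implied constant.

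*The reduction.* Permute the entries of each string independently at random. Let $H$ be a $w\times w$ Hadamard matrix whose first row is constant, and put $v=2/N-\zeta$. To a string in block $a$, associate the diagonal matrix whose entries are the $N$ entries of the string, followed by $v\pm H_{ia}/2$ for $i=2,\dots,w$. Pad to $m$ matrices of dimension $n$ by repetition, and identify repeated matrices with their originals. A query to these matrices takes two queries to the strings.

Let $y$ be uniform on the planted strings. By Hoeffding's inequality, with probability at least $0.95$, each of the first $N$ diagonal entries of $\sum_jy_jA_j$ is at least $v$. The Hadamard entries equal $v$. So $v^*\ge v$.

Now let $y$ come from an $\varepsilon$-solution. All diagonal entries of $\sum_jy_jA_j$ are then at least $v-\varepsilon$. Averaging the first $N$ of them shows that the planted strings carry mass at least $1-c$.

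Let $z\in\mathbb R^w$ be the vector of block masses. The Hadamard entries give $|(Hz)_i|\le2\varepsilon$ for $i\ge2$. By Parseval's identity, $z$ is within $2\varepsilon$ of uniform in $\ell_2$, and hence within $c$ in $\ell_1$.

If the planted string is not the unique heaviest string of its block, at least half of the mass of that block is unplanted. Such blocks have total mass at most $2c$, so there are at most $3cw$ of them.

Read a heaviest string of every block in full. Then run exact Grover search in each block where that string is not planted, giving up if there are more than $3cw$ such blocks. This costs $wN+O(cwN\sqrt b)=O(cwN\sqrt b)$ queries, and the overall success probability exceeds $0.6$. For small enough $c$, the solver must therefore make $\Omega(wN\sqrt b)=\Omega(N\sqrt{wm})$ queries. ∎

**Remark 2.** The proof uses the output $y$. It does not give a lower bound for algorithms that only estimate $v^*$.

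## 5 Conclusion

We have lowered the quantum query complexity of problem (1) to $\tilde O(\sqrt m/\varepsilon^2+\sqrt n/\varepsilon^4)$ and shown that the first term is optimal up to logarithmic factors. Screening at a random precision reduces the cost of examining the constraints. Repairing stored copies reduces the number of Gibbs states that must be prepared. The search procedure of Theorem 7 does not depend on the structure of Gibbs states, so it can be used with other expensive states. The optimal dependence on $\varepsilon$ in the dimension term, and the complexity of estimating the value alone, remain open.

## Appendix A. Standard Derivations

### A1. Proof of Lemma 2

(i) Let $Z_k=\operatorname{Tr}\exp(-a\sum_{i\le k}M_i)$. The Golden–Thompson inequality and $e^{-aM}\preceq I-aM+a^2I$ give
$$\ln Z_i\le\ln Z_{i-1}-a\operatorname{Tr}(M_i\sigma_{i-1})+a^2 .$$
Sum over $i$, and use $Z_0=n$ and $\ln Z_k\ge-a\lambda_{\min}(\sum_{i\le k}M_i)$.

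(ii) For $t\in[0,1]$, let $X=\exp(-\frac a2(\sum_{i<k}M_i+tM_k))$. Its derivative in $t$ is $-\frac a2\int_0^1X^sM_kX^{1-s}\,ds$. By Hölder's inequality for Schatten norms, this has Frobenius norm at most $\frac a2\|X\|_F$. So $X/\|X\|_F$ moves from $\sigma_{k-1}^{1/2}$ to $\sigma_k^{1/2}$ at speed at most $a/2$.

(iii) Put $a=\eta/8$. As long as some $M\in\{\pm A_j\}$ has $\operatorname{Tr}(M(\sigma_{k-1}-\rho))>2a$, take $M_k=M$. Since $\lambda_{\min}(\sum_iM_i)\le\operatorname{Tr}(\sum_iM_i\rho)$, part (i) shows that this stops within $(\ln n)/a^2$ steps. The final state matches $\rho$ to within $\eta/4$ on every $A_j$. The number of possible final states is at most $(2m+1)^{64(\ln n)/\eta^2}\le e^{L^2/\eta^2}$. ∎

### A2. Proof of Lemma 3

On $[0,1]$ we have $e^{-\xi}\le1-\xi/2$ and $e^\xi\le1+2\xi$. So $\exp\sum_s(\mu_s/2-\xi_s)$ and $\exp\sum_s(\xi_s-2\mu_s)$ are nonnegative supermartingales that start at one. Apply Ville's maximal inequality to each. ∎

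### A3. Gibbs State Preparation

Let $k_{\max}$ bound the length of the list, and put $\beta=\kappa k_{\max}=\tilde O(T)$. We may assume $\beta\ge1$. The matrix $H_k=k_{\max}^{-1}\sum_{i\le k}A_{j_i}$ has a block-encoding that uses one query.

Quantum minimum finding (van Apeldoorn et al., 2020) gives a number $\lambda_k\in[\lambda_{\min}(H_k)-2/\beta,\lambda_{\min}(H_k)]$ with $\tilde O(\sqrt n\,\beta)$ queries. There is a polynomial of degree $\tilde O(\beta)$ that is bounded by one on $[-1,1]$ and is negligibly far from $e^{-2\beta x}/4$ on $[0,1]$ (van Apeldoorn and Gilyén, 2019b).

Apply this polynomial of $(H_k-\lambda_kI)/4$ to half of a maximally entangled state. This produces $\psi_k$ with a positive amplitude of size $\Omega(1/\sqrt n)$. Fixed-point amplitude amplification, in the form of Gilyén et al. (2019), then yields $\psi_k$, including its phase, in $\tilde O(\sqrt n)$ repetitions. A controlled use of this circuit yields $\phi_k$.

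The circuit depends on $k$ only through $k$ itself and the stored number $\lambda_k$. It can therefore be run with $k$ in superposition.
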